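\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{coro}{\sc Corollary}[section]
\newtheorem{rema}{\sc Remark}[section]
\newcommand{\x}{\bm x}
\newcommand{\w}{\bm w}
\newcommand{\bb}{\bm\beta}
\newcommand{\hb}{\widehat{\bm\beta}}
\newcommand{\tb}{\widetilde{\bm\beta}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Online Updating Regressions with Arbitrarily Many Covariate Additions: A Distribution-Free Oracle Property and Its Exact Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariates are often added to a regression while its data stream is running, and their earlier values cannot be recovered. The earlier data can be reused through an estimated correction, but the errors of these corrections might accumulate when additions keep coming. We show that they need not. We construct a homogenized least squares predictor that has no tuning parameter and stores no raw data. Over $T$ observations with at most $p\le T$ covariates, its expected cumulative squared error exceeds that of an oracle by at most $2M^2p\log(eT/p)$. The oracle always knows the best linear predictor from the available covariates, and $M^2$ bounds the conditional second moment of the response. The number and times of the additions are arbitrary, the covariates may have any distribution, and no model needs to be correct. For normal data, the minimax regret under the worst schedule of additions is asymptotically exactly twice that of a fixed covariate set, and the predictor attains it. Up to logarithmic factors, the oracle property extends to kernel regression and to generalized linear models with bounded curvature. It fails for sparse models, and it fails if covariates can be removed.
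\end{abstract}

\section{Introduction}

A regression model is usually specified once, but a data stream can outlive its specification. A regulator requires a new field, a sensor is installed, or a company is listed, and from then on there is a covariate whose earlier values will never be known. Wang et al.\ (2018) and Lin et al.\ (2021) describe several such streams. In some of them, such as company-level financial data, the additions never stop.

Lin et al.\ (2021) identified two obstacles to online updating in these streams.
\begin{itemize}
\item An addition changes all the old coefficients, so an estimator built from the earlier data has to be corrected before it is reused.
\item The corrections are themselves estimated. Over many additions their errors may pile up and destroy the oracle property.
\end{itemize}
They addressed the first obstacle by homogenization. If $\bb^0$ is the coefficient of $\x$ before $\bm z$ is added, and $(\bb,\bm\theta)$ are the coefficients of $(\x,\bm z)$ afterwards, then
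\begin{equation}\label{homog}
\bb^0=\bb+\bm B\bm\theta,\qquad \bm B=(E[\x\x^\top])^{-1}E[\x\bm z^\top].
\end{equation}
Their theorems concern one addition to a linear model. They left generalized linear, nonlinear and nonparametric models open.

This paper removes the second obstacle. We measure the accumulated error by the regret
\begin{equation}\label{regret}
R_T=E\sum_{t=1}^T\{(y_t-\widehat y_t)^2-\sigma_t^2\},
\end{equation}
where $\widehat y_t$ is issued before $y_t$ is seen, and $\sigma_t^2$ is the mean squared error of the best linear predictor from the covariates available at time $t$. With $p$ fixed covariates, the optimal regret has order $p\log T$. If the stream passes through $K$ covariate sets, restarting at each change gives $O(Kp\log T)$, and $K$ can be as large as $p$. Our results are as follows.
\begin{itemize}
\item[1)] A homogenized least squares predictor has regret $O(p\log(eT/p))$ for every $K$. No condition is placed on the covariate distribution or on the lengths of the periods between additions. The working models may be misspecified, and the new covariates may be chosen in the light of past data.
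\item[2)] For normal data with unit response variance, the minimax regret is asymptotically $p\log(T/p)$ for a fixed covariate set and $2p\log(T/p)$ for the worst schedule of additions. The same predictor attains the latter value.
\item[3)] In kernel regression, and in generalized linear models (GLMs) with canonical link and bounded curvature, any number of additions costs at most a logarithmic factor in the rate.
\item[4)] No such result holds for all nonlinear model classes. For sparse regression, additions raise the regret from logarithmic order to order $\sqrt T$.
\end{itemize}
The main new tool is a time-reversal identity. If the stream is read backwards, covariates only disappear, and ordinary least squares can use every observation read so far. We show that homogenized least squares, run forwards, has exactly the same expected cumulative in-sample error as this backward procedure.

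We now review the closest work. Online updating with a fixed covariate set was developed by Schifano et al.\ (2016) and Luo and Song (2020). Its regret theory is due to Vovk (2001) and Azoury and Warmuth (2001); see also Gaillard et al.\ (2019). Forster and Warmuth (2002) obtained a distribution-free risk bound by shrinking a prediction according to its leverage (see also Mourtada et al., 2021), and we use their shrinkage.

Added covariates form a monotone missing-data pattern. Fitting such a pattern one block at a time goes back to Anderson (1957). Efficient estimation for a fixed pattern was studied by Robins et al.\ (1994), and corrections by a difference of two fits appear in Chen and Chen (2000). We therefore claim no novelty for our coefficient estimator in the case of one addition. Risebrow and Berrett (2026) found minimax rates for blockwise missing covariates. For such patterns they treat the number of patterns as fixed, and their upper bound assumes a correct linear model, well-conditioned sub-Gaussian covariates, and at least a multiple of $p$ observations in every pattern.

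Among methods for streams, Yang and Yao (2026) use the earlier data to select variables and estimate the coefficients from the current period. Gan and Liu (2026) prove that the average regret of recursive least squares with growing dimension tends to zero. Online learning with missing or growing features was also studied by Rostamizadeh et al.\ (2011) and Zhang et al.\ (2016). General tracking methods (Herbster and Warmuth, 2001) pay for each movement of the target coefficient. We know of no earlier bound of order $p\log T$ for \eqref{regret} that is uniform in $K$, even for normal data.

Section 2 constructs the procedures and Section 3 states their properties. Section 4 gives three examples, two of which are impossibility results. Section 5 concludes, and the remaining proofs are in the Appendix.

\section{Methodology}

\subsection{Models}

Let $(\w_t,y_t)$, $t\ge1$, be independent copies of $(\w,y)$, with $E[y^2]<\infty$. The variable $\w$ takes values in an arbitrary measurable space and stands for everything that might ever be recorded about a unit. At time $t$ we observe a covariate vector $\x_t=\x^{(t)}(\w_t)\in R^{p_t}$, issue a prediction $\widehat y_t$, and then observe $y_t$.

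The covariate maps are nested: $0=p_0<p_1\le p_2\le\cdots$, and $\x^{(t-1)}$ consists of the first $p_{t-1}$ components of $\x^{(t)}$. The sequence of maps is called the \emph{schedule}, and a maximal period on which the map stays the same is called a \emph{segment}. Unless the schedule is said to be non-random, the map $\x^{(t)}$ may be chosen measurably from the first $t-1$ pairs and from an external randomization that is independent of the data. Our procedures do not know the schedule in advance.

Write $\x_i^{(r)}=\x^{(r)}(\w_i)$, which is observed whenever $r\le i$. Coefficient vectors are padded with zeros when necessary. The oracle risk in \eqref{regret} is
\[
\sigma_t^2=\inf_{\bb\in R^{p_t}}E\{y-\bb^\top\x^{(t)}(\w)\}^2,
\]
where the map $\x^{(t)}$ is held fixed in the expectation. In particular, $\sigma_0^2=E[y^2]$. Most of the results use the condition
\begin{equation}\label{moment}
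E[y^2\mid\w]\le M^2\quad\text{almost surely},
\end{equation}
which holds, for example, if $|y|\le M$.

For a non-random schedule, the working model at time $t$ is called unbiased if $E[y_t\mid\x_t]$ is linear in $\x_t$. If all the working models are unbiased, as in Lin et al.\ (2021), then $R_T=\sum_{t\le T}E(\widehat y_t-E[y_t\mid\x_t])^2$. The regret is then the total error made in estimating the successive regression functions.

\subsection{Homogenized parameter estimation}

For $r\le s\le t$, put
\[
\bm V^{(r)}_{s,t}=\sum_{i=s}^t\x_i^{(r)}\x_i^{(r)\top},\qquad
\bm v^{(r)}_{s,t}=\sum_{i=s}^t\x_i^{(r)}y_i,\qquad
\hb^{(r)}_{s,t}=(\bm V^{(r)}_{s,t})^+\bm v^{(r)}_{s,t},
\]
where $+$ denotes the Moore--Penrose inverse. Thus $\hb^{(r)}_{s,t}$ is a least squares fit of the model of time $r$ to the observations $s,\dots,t$. Empty sums and quantities with $r=0$ are zero. The homogenized estimator at time $t$ is
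\begin{equation}\label{estimator}
\tb_t=\sum_{s=1}^t\big(\hb^{(s)}_{s,t}-\hb^{(s-1)}_{s,t}\big).
\end{equation}
Only the starting times of segments contribute to this sum. Suppose that $\bm z$ is added at time $s$ and that $\bm V^{(s)}_{s,t}$ is invertible. By the sample version of \eqref{homog}, the $s$-th summand then has the two blocks $-\widehat{\bm B}\widehat{\bm\theta}$ and $\widehat{\bm\theta}$, where both estimates use all the observations since time $s$.

Let $Q_{s,t}(\bb)=(t-s+1)^{-1}\sum_{i=s}^t(y_i-\bb^\top\x_i^{(s)})^2$. The next lemma says that the gain from a correction does not depend on the estimator being corrected.

\begin{lemma}\label{lem}
For every $\bb\in R^{p_{s-1}}$,
\[
Q_{s,t}\big(\bb+\hb^{(s)}_{s,t}-\hb^{(s-1)}_{s,t}\big)-Q_{s,t}(\bb)
=Q_{s,t}\big(\hb^{(s)}_{s,t}\big)-Q_{s,t}\big(\hb^{(s-1)}_{s,t}\big).
\]
\end{lemma}

\subsection{Online updating form of the predictor}

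The fitted value $\x_t^\top\tb_t$ is not a prediction, because it involves $y_t$. To isolate this dependence, define
\[
a^{(r)}_{s,t}=\x_t^{(r)\top}(\bm V^{(r)}_{s,t})^+\bm v^{(r)}_{s,t-1},\qquad
h^{(r)}_{s,t}=\x_t^{(r)\top}(\bm V^{(r)}_{s,t})^+\x_t^{(r)},
\]
\[
a_t=\sum_{s=1}^t\big(a^{(s)}_{s,t}-a^{(s-1)}_{s,t}\big),\qquad
h_t=\sum_{s=1}^t\big(h^{(s)}_{s,t}-h^{(s-1)}_{s,t}\big).
\]
Here $h^{(r)}_{s,t}$ is the usual leverage of the last observation. We have $\x_t^\top\tb_t=a_t+h_ty_t$, and neither $a_t$ nor $h_t$ involves $y_t$. The proposed predictor is
\begin{equation}\label{predictor}
\widehat y_t=\max(1-h_t,0)\,a_t.
\end{equation}
With a single segment, this is the predictor of Forster and Warmuth (2002).

For each starting time $s$ of a segment, one stores $\bm V^{(s)}_{s,t}$ and $\bm v^{(s)}_{s,t}$, which are running sums. The quantities with superscript $s-1$ are their leading blocks. With $K$ segments and $p$ covariates, the procedure therefore keeps $O(Kp^2)$ numbers, however long the stream is.

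\subsection{Extensions}

{\bf Nonparametric models.} Let $\x^{(t)}$ take values in a separable Hilbert space $\mathbb H_t$, where $\{0\}=\mathbb H_0\subset\mathbb H_1\subset\cdots$, and let $\x^{(t-1)}$ be the orthogonal projection of $\x^{(t)}$ onto $\mathbb H_{t-1}$. This describes kernel regression in which each new kernel is the old one plus a positive semidefinite kernel. Examples are the additive kernels $\sum_{j\le p_t}k_j$ and the product kernels $\prod_{j\le p_t}(1+k_j)$, where $k_j$ is a kernel for the $j$-th covariate. Fix $\lambda>0$, replace $\bm V^{(r)}_{s,t}$ everywhere by
\begin{equation}\label{ridge}
\bm V^{(r)}_{s,t}+(t-s+1)\lambda\bm I,
\end{equation}
and predict by \eqref{predictor}. In infinite dimension the storage is no longer bounded, as is usual for exact kernel methods.

\medskip\noindent
{\bf Generalized linear models.} With a canonical link, the risk of a function $\eta(\w)$ is
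\[
L(\eta)=E[A(\eta(\w))-y\eta(\w)],
\]
where $A$ is the cumulant function. Assume that $0<c_1\le A''\le c_2$, and write $\mu=A'$, $\kappa=c_2/c_1$ and $q=1-1/(2\kappa)$. Subtracting $\mu(0)$ from $y$ and $\mu(0)\eta$ from $A(\eta)$ leaves $L$ unchanged, so we take $\mu(0)=0$.

We use quadratic majorization to reduce the likelihood problem to least squares, an idea found in B\"ohning and Lindsay (1988) and Agarwal et al.\ (2014). The predictor \eqref{predictor} is run on a \emph{working stream}, which is initially empty and contains some artificial covariates. Each segment is processed as follows.
\begin{itemize}
\item[1)] Append the new covariates of the segment to those of the working stream. As the segment unfolds, divide it into epochs of lengths
\[
m_1=\lceil2\kappa\rceil,\qquad m_{e+1}=m_e+\lfloor m_e/(2\kappa)\rfloor.
\]
The last epoch may be cut short. Put $\eta_1=0$.
\item[2)] At time $t$ in epoch $e$, let $g_t(\w)$ be the prediction \eqref{predictor} that the working stream would give for a next unit $\w$. Use the function
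\begin{equation}\label{glm}
\widehat\eta_t=\eta_e+\{g_t-\mu(\eta_e)\}/c_2
\end{equation}
for unit $t$, and then append this observation to the working stream.
\item[3)] When an epoch $e\ge2$ begins, let $\eta_e$ be one of the functions $\widehat\eta_t$ of epoch $e-1$, chosen uniformly at random. Append the two artificial covariates $\eta_e(\w)$ and $\mu(\eta_e(\w))$.
\item[4)] Suppose that the segment turns out to have $J$ epochs, and let $\pi_e\in(0,1]$ be the completed fraction of epoch $e$. Compute
\begin{equation}\label{weights}
\omega_J=1,\qquad \omega_e=1+q\pi_{e+1}\omega_{e+1}\quad(e<J).
\end{equation}
Draw $U$ uniformly from $(0,2\kappa)$. Delete from the working stream every epoch of this segment with $\omega_e<U$, together with its artificial covariates.
\end{itemize}
A covariate counts as added at the first observation of the working stream that contains it. No raw data are needed. It suffices to keep the sums of squares and products of each epoch, and one copy of the running sums for each $\eta_e$. Step 4 is there because an error made early in a segment is passed on to more epochs than one made late, and the random deletion offsets these unequal weights.

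\section{Theoretical properties}

Take a fresh sample of $n$ copies of $(\w,y)$, independent of the map $\x^{(s)}$, and regress $y$ on $\x^{(s)}(\w)$ in this sample. Let $\rho_s(n)$ be the expected residual sum of squares divided by $n$. Let $\gamma_s(n)$ be the expected product of the leverage and the squared response of the last observation. Finally, put
\[
\Lambda(d,T)=d\,\{1+\max(\log(T/d),0)\}.
\]

\begin{theorem}\label{main}
For every distribution with $E[y^2]<\infty$, every schedule and every $T$,
\begin{equation}\label{reversal}
\sum_{t=1}^TE(y_t-\x_t^\top\tb_t)^2=\sum_{t=1}^T\rho_t(T-t+1),
\end{equation}
and the predictor \eqref{predictor} satisfies
\begin{equation}\label{general}
R_T\le2\sum_{t=1}^T\gamma_t(T-t+1).
\end{equation}
If \eqref{moment} holds and $p_T\le p$, then $R_T\le2M^2\Lambda(p,T)$.
\end{theorem}

\begin{rema}\rm
\begin{itemize}
\item[1)] Equation \eqref{reversal} is the time-reversal identity. Its $t$-th term on the right is the in-sample error of ordinary least squares with covariates $\x^{(t)}$ on the observations $t,\dots,T$. The two sides generally differ term by term, and only their sums agree.
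\item[2)] The bound does not involve the number of additions, and its order is optimal already for a fixed covariate set (Vovk, 2001; Gaillard et al., 2019). The covariates may be collinear or have no moments, and a segment may consist of one observation.
\item[3)] Since the schedule may depend on the past, an analyst may add covariates after inspecting the residuals, including covariates fitted to the earlier data.
\end{itemize}
\end{rema}

When the working models are unbiased and homoscedastic, there is also a bound at each time.

\begin{coro}\label{each}
Suppose that \eqref{moment} holds and the schedule is non-random. If every working model is unbiased and has constant conditional error variance, then
\[
E(\widehat y_t-E[y_t\mid\x_t])^2\le\sum_{s=1}^t\frac{2M^2(p_s-p_{s-1})+p_{s-1}(\sigma_{s-1}^2-\sigma_s^2)}{t-s+1}.
\]
\end{coro}

Thus an addition disturbs the old coefficients only in proportion to the variance that it explains, and these amounts sum to at most $E[y^2]$. The next corollary covers data that arrive in blocks.

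\begin{coro}\label{blocks}
Suppose that \eqref{moment} holds and that there are $J$ blocks of $n$ observations, with at most $p$ covariates. Let covariates be added only between blocks, and let the responses of a block be released only at its end. Predict each response by applying \eqref{predictor} to the earlier blocks followed by that one unit. Then $R_{nJ}\le2M^2\{n+\Lambda(p,nJ)\}$.
\end{coro}

We next show that the factor 2 in \eqref{general} cannot be improved by any procedure. Let $\w\in R^p$, and let $\x^{(t)}$ consist of the first $p_t$ coordinates of $\w$, where $\bm p=(p_1,\dots,p_T)$ is non-random. Define
\[
{\cal R}(\bm p)=\inf\,\sup\,R_T/E[y^2].
\]
The supremum is over the centered normal distributions of $(\w,y)$ with $E[y^2]>0$. The infimum is over all procedures, including those that know $\bm p$ and store all the observed data.

\begin{theorem}\label{two}
As $p\to\infty$ and $T/p\to\infty$,
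\[
\frac{{\cal R}(p,\dots,p)}{p\log(T/p)}\longrightarrow1
\qquad\text{and}\qquad
\frac{\max_{\bm p}{\cal R}(\bm p)}{p\log(T/p)}\longrightarrow2.
\]
Moreover, for all $p$, $T$, $\bm p$ and all centered normal distributions, the predictor \eqref{predictor} satisfies $R_T\le2\Lambda(p+2,T)E[y^2]$.
\end{theorem}

\begin{rema}\rm
\begin{itemize}
\item[1)] In the least favorable streams, half of the regret comes from learning the first model. The other half comes from learning the matrices $\bm B$ in \eqref{homog}. The error in $\widehat{\bm B}$, which is treated as negligible in the asymptotic analysis of Lin et al.\ (2021), is therefore of first order.
\item[2)] The proof shows that a sufficiently large fixed number of additions already brings the ratio arbitrarily close to 2. Further additions cannot push it beyond 2.
\end{itemize}
\end{rema}

For nonparametric models, the effective dimension takes the place of $p$.

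\begin{theorem}\label{kernel}
Suppose that \eqref{moment} holds, the schedule is non-random and $E\|\x_T\|^2<\infty$. Let $\bm\Sigma=E[\x_T\x_T^\top]$ and $d_\lambda=\tr\{\bm\Sigma(\bm\Sigma+\lambda\bm I)^{-1}\}$. Then the predictor based on \eqref{ridge} satisfies, for all non-random $\bb_t\in\mathbb H_t$,
\[
\sum_{t=1}^TE(y_t-\widehat y_t)^2\le\sum_{t=1}^T\big\{E(y_t-\bb_t^\top\x_t)^2+\lambda\|\bb_t\|^2\big\}+2M^2\Lambda(d_\lambda,T).
\]
\end{theorem}

\begin{rema}\rm
Suppose that $d_\lambda\le C\lambda^{-1/(2\alpha)}$, as for a Sobolev kernel of order $\alpha$ on an interval, and that $\|\bb_t\|\le1$. The choice $\lambda=(T^{-1}\log T)^{2\alpha/(2\alpha+1)}$ gives an average excess risk of order $(T^{-1}\log T)^{2\alpha/(2\alpha+1)}$, for any number of additions. Apart from the logarithm, this is the optimal rate for a fixed kernel (Caponnetto and De Vito, 2007).
\end{rema}

\begin{theorem}\label{thglm}
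Suppose that \eqref{moment} holds, $0<c_1\le A''\le c_2$ and $\mu(0)=0$. Let the schedule be non-random, with $K$ segments and $p$ covariates up to time $T$. Then the procedure \eqref{glm} satisfies
\[
\sum_{t=1}^T\Big\{EL(\widehat\eta_t)-\inf_{\bb}L(\bb^\top\x^{(t)})\Big\}
\le\frac{M^2}{c_1}\big\{2\Lambda(p+10\kappa K\log T,\,T)+3\kappa^2K\big\}.
\]
\end{theorem}

\begin{rema}\rm
\begin{itemize}
\item[1)] Since $K\le p$, the bound is always $O(p\log^2T)$ for fixed $M$, $c_1$ and $c_2$. It is $O(p\log T)$ if $K=O(p/\log T)$. None of the GLMs has to be correct. This matters because omitting a covariate from a correct GLM usually gives an incorrect one.
\item[2)] For logistic regression, fix $\Gamma>0$. Apply the theorem to the function $\overline A$ that equals $A$ on $[-\Gamma,\Gamma]$ and has $\overline A''=\max\{A'',A''(\Gamma)\}$. Since $\overline A\ge A$, the bound holds for the true logistic loss against all coefficients with $|\bb^\top\x_t|\le\Gamma$ almost surely. The constants are $M=1/2$, $c_1=A''(\Gamma)$ and $c_2=1/4$.
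\end{itemize}
\end{rema}

\section{Examples}

In each example the unknown parameters are drawn from a prior. A lower bound on the average regret then holds, for each procedure, at some value of the parameters.

\medskip\noindent
{\bf Example 1: restarting.} Let $y=\bb^\top\x+\epsilon$, where $\x\sim N(\bm0,\bm I_d)$, $\epsilon\sim N(0,1)$ and $\bb\sim N(\bm0,\bm I_d/d)$ are independent. Take $d$ segments of length $d$, so that $T=d^2$. Each segment after the first adds one independent standard normal covariate. By \eqref{first} below, a procedure that uses only the current segment has average regret at least $T\log2$. By Theorem \ref{two}, the predictor \eqref{predictor} has average regret at most $4\Lambda(2d+1,T)=O(\sqrt T\log T)$.

\medskip\noindent
{\bf Example 2: sparse models.} Let $|y|\le1$, and restrict the oracle to at most $k+1$ nonzero coefficients. With $p$ fixed covariates, the regret can be kept below
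\[
G=8(k+1)\log p+2\Lambda(k+1,T).
\]
To see this, run \eqref{predictor} on each subset of $k+1$ covariates, truncate the predictions to $[-1,1]$, and combine them by exponential weights. The combination loses at most $8\log N$ to the best of $N$ such predictors (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

\emph{In contrast, if $K^2k\le T$, there is a schedule with $K$ segments and $p=K(k+1)$ on which every procedure has worst-case regret at least $Kk/2$, although every working model is unbiased and $(k+1)$-sparse.}

Divide $D=Kk$ cells into $K$ groups of size $k$. Each unit has a uniformly distributed cell $c$ and an independent random sign $\xi$. Its response is $y=\theta_c\xi$, where the parameters $\theta_1,\dots,\theta_D$ are independent random signs. Let every segment have at least $D$ observations. Segment $j$ adds the $k+1$ covariates
\[
\xi1\{c=i\}\ \text{ for } i\text{ in group }j,\qquad y1\{c\text{ is in one of the groups }1,\dots,j-1\}.
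\]
In segment $j$, the regression function equals $y$ on groups $1,\dots,j$ and zero elsewhere. It is a linear combination of these $k+1$ covariates.

Let $i$ be a cell of group $j$. Before segment $j$, a unit in cell $i$ shows only zero covariates and a random sign, so it carries no information about $\theta_i$. The first visit to cell $i$ in segment $j$ therefore has conditional expected excess loss at least 1. Such a visit occurs with probability at least $1-(1-1/D)^D\ge1/2$. Since the regret is the sum of the nonnegative terms $E(\widehat y_t-E[y_t\mid\x_t])^2$, the claim follows.

Taking $K=\lfloor\sqrt{T/k}\rfloor$ gives a regret of order $\sqrt{kT}$. This is sharp up to logarithms. Indeed, the oracle risk is nonincreasing and lies in $[0,1]$, so restarting the combined predictor every $m$ steps, with the covariates then available, has regret at most $(T/m+1)G+m$.

\medskip\noindent
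{\bf Example 3: removed covariates.} Let $\x$ be uniform on the $d$ standard basis vectors of $R^d$, and let $y$ be an independent random sign. Take $K$ segments of length $d$. In segment $j$ the only covariates are $\x$ and $z_j=y+\bm b_j^\top\x$, where the entries of the $\bm b_j$ are independent random signs. The oracle risk is zero.

Each basis vector occurs in segment $j$ with probability at least $1/2$. At its first occurrence, $z_j=0$ with probability $1/2$, and $y$ is then conditionally a random sign. Every procedure therefore has average regret at least $Kd/4$, although only $d+K$ covariates ever appear. So Theorem \ref{main} needs the covariate sets to be nested.

\section{Conclusions and future works}

The errors of homogenization need not accumulate. In linear regression, a stream with any number of covariate additions can be predicted with the same order of regret as a stream with none. For normal data, the worst-case price is asymptotically a factor of two. Kernel regression and GLMs with bounded curvature behave in the same way up to logarithms, whereas sparse models do not.

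Several questions remain. Our bounds are in expectation and assume identically distributed units. We have not determined the exact minimax constant for bounded responses, nor whether the extra logarithms in Theorems \ref{kernel} and \ref{thglm} are necessary. For logistic regression our constants grow exponentially with $\Gamma$, and a polynomial dependence would be desirable.

\section*{References}
\begin{description}
\item Agarwal, A., Kakade, S. M., Karampatziakis, N., Song, L. and Valiant, G. (2014). Least squares revisited: scalable approaches for multi-class prediction. {\it International Conference on Machine Learning}.
\item Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. {\it Journal of the American Statistical Association}, {\bf 52}, 200-203.
\item Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. {\it Machine Learning}, {\bf 43}, 211-246.
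\item B\"ohning, D. and Lindsay, B. G. (1988). Monotonicity of quadratic-approximation algorithms. {\it Annals of the Institute of Statistical Mathematics}, {\bf 40}, 641-663.
\item Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. {\it Foundations of Computational Mathematics}, {\bf 7}, 331-368.
\item Cesa-Bianchi, N. and Lugosi, G. (2006). {\it Prediction, Learning, and Games}. Cambridge University Press.
\item Chen, Y. H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. {\it Journal of the Royal Statistical Society Series B}, {\bf 62}, 449-460.
\item Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. {\it Journal of Computer and System Sciences}, {\bf 64}, 76-102.
\item Gaillard, P., Gerchinovitz, S., Huard, M. and Stoltz, G. (2019). Uniform regret bounds over $R^d$ for the sequential linear regression problem with the square loss. {\it Algorithmic Learning Theory}.
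\item Gan, D. and Liu, Z. (2026). Distributed online learning with growing dimensions for stochastic large regression. {\it arXiv}:2610.39197.
\item Herbster, M. and Warmuth, M. K. (2001). Tracking the best linear predictor. {\it Journal of Machine Learning Research}, {\bf 1}, 281-309.
\item Lin, L., Lu, J. and Li, W. (2021). Online updating statistics for heterogenous updating regressions via homogenization techniques. {\it arXiv}:2106.12370.
\item Luo, L. and Song, P. X. K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. {\it Journal of the Royal Statistical Society Series B}, {\bf 82}, 69-97.
\item Mourtada, J., Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. {\it Mathematical Statistics and Learning}, {\bf 4}, 253-292.
\item Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. {\it arXiv}:2602.13729.
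\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. {\it Journal of the American Statistical Association}, {\bf 89}, 846-866.
\item Rostamizadeh, A., Agarwal, A. and Bartlett, P. (2011). Online and batch learning algorithms for data with missing features. {\it arXiv}:1104.0729.
\item Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M. H. (2016). Online updating of statistical inference in the big data setting. {\it Technometrics}, {\bf 58}, 393-403.
\item Vovk, V. (2001). Competitive on-line statistics. {\it International Statistical Review}, {\bf 69}, 213-248.
\item Wang, C., Chen, M. H., Wu, J., Yan, J., Zhang, Y. and Schifano, E. (2018). Online updating method with new variables for big data streams. {\it The Canadian Journal of Statistics}, {\bf 46}, 123-146.
\item Yang, Y. and Yao, F. (2026). Online sparse regression with expanding observables. {\it arXiv}:2606.00478.
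\item Zhang, Q., Zhang, P., Long, G., Ding, W., Zhang, C. and Wu, X. (2016). Online learning from trapezoidal data streams. {\it IEEE Transactions on Knowledge and Data Engineering}, {\bf 28}, 2709-2723.
\end{description}

\section{Appendix: Proofs}

The first two proofs treat the linear case ($\lambda=0$, $\mathbb H_s=R^{p_s}$) and the nonparametric case ($\lambda>0$) together. Put
\[
\ell_i(\bb)=(y_i-\bb^\top\x_i)^2+\lambda\|\bb\|^2,
\]
and let $Q_{s,t}$ be the average of $\ell_s,\dots,\ell_t$, regarded as a function on $\mathbb H_s$. Then $\hb^{(r)}_{s,t}$ minimizes $Q_{s,t}$ over $\mathbb H_r$. Accordingly, $\rho_s(n)$ denotes the expected minimum of the average penalized loss of a fresh sample, and the leverage in $\gamma_s(n)$ is computed with \eqref{ridge}. Note that $\rho_0(n)=E[y^2]$ and $\gamma_0(n)=0$.

\medskip\noindent
{\it Proof of Lemma \ref{lem}.} Let $N(\bm e)=(t-s+1)^{-1}\sum_{i=s}^t(\bm e^\top\x_i)^2+\lambda\|\bm e\|^2$. For $r\le s$, the normal equations give
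\begin{equation}\label{pyth}
Q_{s,t}\big(\hb^{(r)}_{s,t}+\bm e\big)=Q_{s,t}\big(\hb^{(r)}_{s,t}\big)+N(\bm e)\quad\text{for all }\bm e\in\mathbb H_r.
\end{equation}
The vector $\bm e=\bb-\hb^{(s-1)}_{s,t}$ belongs to both $\mathbb H_{s-1}$ and $\mathbb H_s$. Apply \eqref{pyth} to it with $r=s$ and with $r=s-1$, and subtract. $\Box$

\medskip\noindent
{\it Proof of Theorem \ref{main}.} Taking $\bm e=-\hb^{(r)}_{s,t}$ in \eqref{pyth} shows that $N(\hb^{(r)}_{s,t})\le Q_{s,t}(\bm0)$. Hence $\sqrt\lambda\|\hb^{(r)}_{s,t}\|$ and the fitted values $\x_i^\top\hb^{(r)}_{s,t}$, $s\le i\le t$, are bounded in absolute value by $(\sum_{i\le t}y_i^2)^{1/2}$. All the expectations below are therefore finite.

{\it Step 1: a fixed time.} Fix $t$, and define the partial sums
\[
\bm b_s=\sum_{r=1}^s\big(\hb^{(r)}_{r,t}-\hb^{(r-1)}_{r,t}\big)\in\mathbb H_s,\qquad 0\le s\le t,
\]
so that $\bm b_0=\bm0$ and $\bm b_t=\tb_t$. Fix $s\ge1$ and put $n=t-s+1$.

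Condition on the first $s-1$ pairs and the external randomization. The maps $\x^{(1)},\dots,\x^{(s)}$ are then fixed, and the pairs $s,\dots,t$ remain independent copies of $(\w,y)$. Every fit occurring in $\bm b_s$ or $\bm b_{s-1}$ uses all of these $n$ pairs and treats them symmetrically. Therefore
\[
E\ell_t(\bm b_s)=EQ_{s,t}(\bm b_s),\qquad E\ell_t(\bm b_{s-1})=EQ_{s,t}(\bm b_{s-1}).
\]
The same $n$ pairs are independent of $\x^{(s)}$ and $\x^{(s-1)}$. Hence, for $r\in\{s-1,s\}$,
\[
EQ_{s,t}\big(\hb^{(r)}_{s,t}\big)=\rho_r(n),\qquad E\big[h^{(r)}_{s,t}y_t^2\big]=\gamma_r(n).
\]
Lemma \ref{lem} holds for every sample, so it applies to the random vector $\bm b_{s-1}$. It gives $E\ell_t(\bm b_s)-E\ell_t(\bm b_{s-1})=\rho_s(n)-\rho_{s-1}(n)$. Summing over $s$, we obtain
\begin{align}
E\ell_t(\tb_t)&=E[y^2]+\sum_{s=1}^t\{\rho_s(t-s+1)-\rho_{s-1}(t-s+1)\},\label{one}\\
E[h_ty_t^2]&=\sum_{s=1}^t\{\gamma_s(t-s+1)-\gamma_{s-1}(t-s+1)\}.\label{oneh}
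\end{align}

{\it Step 2: time reversal.} Sum \eqref{one} over $t\le T$, and group the terms by $n=t-s+1$. For fixed $n$, the index $s$ runs from 1 to $T-n+1$, and the sum over $s$ telescopes:
\begin{equation}\label{sumloss}
\sum_{t=1}^TE\ell_t(\tb_t)=\sum_{n=1}^T\Big[E[y^2]+\sum_{s=1}^{T-n+1}\{\rho_s(n)-\rho_{s-1}(n)\}\Big]=\sum_{n=1}^T\rho_{T-n+1}(n).
\end{equation}
For $\lambda=0$, this is \eqref{reversal}. In the same way, \eqref{oneh} gives
\begin{equation}\label{sumh}
\sum_{t=1}^TE[h_ty_t^2]=\sum_{n=1}^T\gamma_{T-n+1}(n).
\end{equation}

{\it Step 3: prediction.} We have
\[
h^{(r)}_{s,t}=\sup_{\bm e\in\mathbb H_r}\{2\bm e^\top\x_t-(t-s+1)N(\bm e)\}.
\]
So the leverage is nondecreasing in $r$, and $h_t\ge0$. For real $y$ and $a$, and for $0\le h\le1$,
\[
\{y-(1-h)a\}^2-(y-a-hy)^2=(2h-h^2)(y^2-a^2)\le2hy^2.
\]
If $h>1$, the prediction is zero and its loss is $y^2\le2hy^2$. In both cases,
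\begin{equation}\label{shrink}
(y_t-\widehat y_t)^2\le\ell_t(\tb_t)+2h_ty_t^2.
\end{equation}
Combining \eqref{sumloss}--\eqref{shrink} yields
\begin{equation}\label{master}
\sum_{t=1}^TE(y_t-\widehat y_t)^2\le\sum_{t=1}^T\{\rho_t(T-t+1)+2\gamma_t(T-t+1)\}.
\end{equation}

Now let $\lambda=0$. Given the map $\x^{(t)}$, the expected minimum of the sample loss is at most the infimum of the expected loss. Thus $\rho_t(n)\le E\sigma_t^2$, which proves \eqref{general}.

The $n$ leverages of a fresh sample are exchangeable, and their sum is the rank of the design matrix. Under \eqref{moment}, this gives $\gamma_t(n)\le M^2\min(1,p/n)$. The last assertion follows from
\begin{equation}\label{harmonic}
\sum_{n=1}^T\min(1,d/n)\le\int_0^T\min(1,d/u)\,du\le\Lambda(d,T),
\end{equation}
which holds for every $d>0$. $\Box$

\medskip\noindent
{\it Proof of Corollary \ref{each}.} Let $n\nu_s(n)$ be the expected rank of the design matrix of $n$ fresh copies of $\x^{(s)}$. The assumptions give $\rho_s(n)=\sigma_s^2\{1-\nu_s(n)\}$ for all $s\ge0$. Moreover,
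\[
\nu_{s-1}(n)\le p_{s-1}/n,\qquad 0\le\nu_s(n)-\nu_{s-1}(n)\le(p_s-p_{s-1})/n.
\]
By \eqref{one},
\[
E\ell_t(\tb_t)\le\sigma_t^2+\sum_{s=1}^t\frac{p_{s-1}(\sigma_{s-1}^2-\sigma_s^2)}{t-s+1}.
\]
Since $h_t$ is a nonnegative function of $\w_1,\dots,\w_t$,
\[
E[h_ty_t^2]\le M^2E[h_t]\le M^2\sum_{s=1}^t\frac{p_s-p_{s-1}}{t-s+1}.
\]
Now apply \eqref{shrink}, and note that $E(y_t-\widehat y_t)^2-\sigma_t^2=E(\widehat y_t-E[y_t\mid\x_t])^2$. $\Box$

\medskip\noindent
{\it Proof of Corollary \ref{blocks}.} Index the maps by blocks. For a unit of block $j$, the window that starts at block $s$ contains $(j-s)n+1$ observations. So \eqref{one} and \eqref{oneh} hold with $s$ running from 1 to $j$ and with this window size. The size depends only on $j-s$, so the telescoping in Step 2 still applies. By \eqref{shrink} and \eqref{harmonic},
\[
R_{nJ}\le2M^2n\sum_{l=0}^{J-1}\min\Big(1,\frac p{ln+1}\Big)\le2M^2\{n+\Lambda(p,nJ)\}.\quad\Box
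\]

\medskip\noindent
{\it Proof of Theorem \ref{two}.} {\it Upper bounds.} Let $\bm H$ be the hat matrix and $\bm y$ the response vector of a fresh normal sample of size $n$. The distribution of the data matrix is invariant under left multiplication by an orthogonal matrix. If $\bm u$ is independent of the data and uniform on the unit sphere of $R^n$, it follows that
\[
\gamma_t(n)=E[(\bm u^\top\bm H\bm u)(\bm u^\top\bm y)^2]
=\frac{E[\|\bm y\|^2\tr\bm H+2\bm y^\top\bm H\bm y]}{n(n+2)}\le\frac{p+2}{n+2}E[y^2].
\]
Also $\gamma_t(n)\le E[y^2]$. By \eqref{general} and \eqref{harmonic}, $R_T\le2\Lambda(p+2,T)E[y^2]$.

For a fixed covariate set, predict by $a_t$, which is the unpenalized Vovk--Azoury--Warmuth predictor. We recall the standard argument. Let $SSE_t$ be the residual sum of squares after $t$ observations, and let $SSE_t^0$ be its value when $y_t$ is replaced by zero. Then
\[
SSE_t=SSE_t^0-2a_ty_t+(1-h_t)y_t^2,\qquad SSE_t^0\ge SSE_{t-1}+a_t^2.
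\]
Hence $(y_t-a_t)^2\le SSE_t-SSE_{t-1}+h_ty_t^2$. Since $E[SSE_T]\le T\sigma_T^2$, the regret is at most $\sum_{n\le T}\gamma_T(n)\le\Lambda(p+2,T)E[y^2]$.

{\it Lower bounds.} Fix an integer $J\ge0$ and numbers $r\in(0,1)$ and $\delta>0$. Put $d=p-J$ and $m=\lfloor T/(J+1)\rfloor$. We may assume that $m\ge d\ge1$. Let
\[
z_k=\bm b_k^\top\x+u_k\quad(1\le k\le J),\qquad y=\bm b_0^\top\x+u_1+\dots+u_J+\epsilon,
\]
where $\x\sim N(\bm0,\bm I_d)$, $u_k\sim N(0,r^{k-1}-r^k)$ and $\epsilon\sim N(0,r^J)$ are independent. For $k=0,\dots,J$, segment $k$ has at least $m$ observations and the covariates $(\x,z_1,\dots,z_k)$.

Take the independent priors $\bm b_0\sim N(\bm0,\delta\bm I_d/d)$ and $\bm b_k\sim N(\bm0,\tau^2\bm I_d)$ for $k\ge1$. The prior mean of $E[y^2]=1+\|\bm b_0\|^2$ is $1+\delta$, whatever $\tau$ is. In segment $k$, the regression function is
\[
f_k=\bm b_0^\top\x+\sum_{l=1}^k(z_l-\bm b_l^\top\x).
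\]
It is linear, so the regret at each time is the mean squared error in estimating $f_k$ at the current unit. Its prior mean is at least the expected posterior variance of that value.

Segment 0 is a normal linear model with unit error variance. At its $n$-th observation, the expected posterior variance is
\[
E\tr\Big(\frac d\delta\bm I_d+\sum_{i<n}\x_i\x_i^\top\Big)^{-1}\ge\frac d{d/\delta+n-1},
\]
by Jensen's inequality. This segment thus contributes at least
\begin{equation}\label{first}
d\log(1+\delta m/d).
\end{equation}

Now consider the $n$-th observation of a segment $k\ge1$. Reveal $\bm b_0,\dots,\bm b_{k-1}$ and the current response, which can only reduce the expected posterior variance. The data of the earlier segments have a distribution free of $\bm b_k$. For each of the $n$ units of segment $k$, we now know
\[
\x,\quad u_1,\dots,u_{k-1},\quad v=u_k+\dots+u_J+\epsilon,
\]
whose distribution is also free of $\bm b_k$. The only further information is
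\[
z_k-(1-r)v=\bm b_k^\top\x+\{u_k-(1-r)v\}.
\]
Since ${\rm var}(v)=r^{k-1}$ and ${\rm cov}(u_k,v)=(1-r)r^{k-1}$, the term in braces is independent of $(\x,u_1,\dots,u_{k-1},v)$. It is normal with variance $\zeta_k=r^k(1-r)$.

Write $\x_1,\dots,\x_n\in R^d$ for the values of $\x$ in this segment. The posterior variance of $f_k$ at the current unit is that of $\bm b_k^\top\x_n$, namely
\[
\zeta_k\,\x_n^\top\Big(\zeta_k\tau^{-2}\bm I_d+\sum_{i\le n}\x_i\x_i^\top\Big)^{-1}\x_n.
\]
For $n\ge d$, its expectation increases to $\zeta_kd/n$ as $\tau\to\infty$, because the $n$ leverages are exchangeable and sum to $d$. In this limit, segment $k$ contributes at least $\zeta_kd\log(m/d)$.

We have $\sum_{k=1}^J\zeta_k=r(1-r^J)$. If a procedure satisfies $R_T\le cE[y^2]$ for all the normal distributions, its prior mean regret is at most $c(1+\delta)$ for every $\tau$. For this schedule, it follows that
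\[
(1+\delta){\cal R}(\bm p)\ge d\log(1+\delta m/d)+r(1-r^J)\,d\log(m/d).
\]
The right side, divided by $p\log(T/p)$, tends to $1+r(1-r^J)$. For the fixed covariate set, take $J=0$ and let $\delta\to0$. For the worst schedule, let $J\to\infty$, and then let $r\to1$ and $\delta\to0$. $\Box$

\medskip\noindent
{\it Proof of Theorem \ref{kernel}.} We use \eqref{master} with $\lambda>0$. For every $n$,
\[
\rho_t(n)\le E(y_t-\bb_t^\top\x_t)^2+\lambda\|\bb_t\|^2.
\]
Each leverage in a fresh sample is at most 1, and it does not decrease when $\x^{(t)}$ is replaced by $\x^{(T)}$. For $\x^{(T)}$, the leverages sum to $\tr\{\widehat{\bm\Sigma}(\widehat{\bm\Sigma}+\lambda\bm I)^{-1}\}$, where $\widehat{\bm\Sigma}$ is the sample second moment operator. This trace is concave in $\widehat{\bm\Sigma}$, so its expectation is at most $d_\lambda$. Hence $\gamma_t(n)\le M^2\min(1,d_\lambda/n)$, and \eqref{harmonic} completes the proof. $\Box$

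\medskip\noindent
{\it Proof of Theorem \ref{thglm}.} Regard the last segment as ending at time $T$, and apply Step 4 of the procedure to it as well. Write $\phi(\eta,y)=A(\eta)-y\eta$. Strong convexity and $\mu(0)=0$ give $\phi(\eta,y)\ge\phi(0,y)-y^2/(2c_1)$. Hence, for every function $\eta$,
\begin{equation}\label{start}
L(0)-L(\eta)\le M^2/(2c_1).
\end{equation}
The risk $L(\eta)$ is finite exactly when $\eta(\w)$ is square integrable. As in the proof of Theorem \ref{main}, $E[g_t(\w_t)^2]<\infty$. By induction over the epochs, all the $EL(\widehat\eta_t)$ are finite.

Let $\varsigma_t^2$ be the least squares oracle risk for the covariates of the working stream at time $t$, and put
\[
\Delta_t=\{y_t-g_t(\w_t)\}^2-\varsigma_t^2.
\]

{\it Step 1: one observation.} Fix a segment, and a non-random linear combination $\eta^*$ of its original covariates with $L(\eta^*)<\infty$. Write $D(\eta)=EL(\eta)-L(\eta^*)$. Let $t$ lie in epoch $e$, and put $\mu_e=\mu(\eta_e)$. Since $A''\le c_2$, definition \eqref{glm} gives the pointwise bound
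\[
\phi(\widehat\eta_t,y)\le\phi(\eta_e,y)+\frac{(y-g_t)^2-(y-\mu_e)^2}{2c_2}.
\]
For any $c\in[0,c_1]$, let $g^*=\mu_e+c(\eta^*-\eta_e)$. Since $A''\ge c$,
\[
(y-g^*)^2-(y-\mu_e)^2\le2c\{\phi(\eta^*,y)-\phi(\eta_e,y)\}.
\]
The function $g^*$ is a linear combination of the working covariates, so its mean squared error, given the past, is at least $\varsigma_t^2$. Taking expectations in the two displays, we get
\begin{equation}\label{contract}
D(\widehat\eta_t)\le(1-c/c_2)D(\eta_e)+E[\Delta_t]/(2c_2)\quad\text{for every }c\in[0,c_1].
\end{equation}

{\it Step 2: one segment.} Let $S_e$ and $Z_e$ be the sums of $D(\widehat\eta_t)$ and of $E[\Delta_t]$ over epoch $e$. Either may be negative. For $e\ge2$, the random choice of $\eta_e$ gives $D(\eta_e)=S_{e-1}/m_{e-1}$. Also,
\[
1\ge\frac{qm_{e-1}}{m_e}\ge\frac{1-1/(2\kappa)}{1+1/(2\kappa)}\ge1-\frac1\kappa.
\]
We may thus choose $c$ in \eqref{contract} so that $1-c/c_2=qm_{e-1}/m_e$. For $e=1$, we take $c=0$ and use \eqref{start}. This yields
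\[
S_1\le\frac{m_1M^2}{2c_1}+\frac{Z_1}{2c_2},\qquad
S_e\le q\pi_eS_{e-1}+\frac{Z_e}{2c_2}\quad(e\ge2).
\]
We have $\pi_e=1$ for $e<J$, and $\omega\le1+q\omega\le2\kappa$ whenever $\omega\le2\kappa$. Therefore the weights \eqref{weights} satisfy
\begin{equation}\label{monotone}
1=\omega_J\le\omega_{J-1}\le\dots\le\omega_1\le2\kappa.
\end{equation}
Multiply the inequality for $S_e$ by $\omega_e$ and add. By \eqref{weights}, each $S_e$ has net coefficient 1. Since $m_1\le3\kappa$,
\begin{equation}\label{segment}
\sum_eS_e\le\frac{3\kappa^2M^2}{c_1}+\frac1{2c_2}\sum_e\omega_eZ_e.
\end{equation}

{\it Step 3: all segments.} Let $I_t$ indicate that observation $t$ is not deleted. The weights are non-random because the schedule is. The variable $U$ of a segment is independent of the variables $\Delta_t$ of that segment. Hence, for $t$ in epoch $e$,
\[
E[I_t\Delta_t]=\omega_eE[\Delta_t]/(2\kappa).
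\]
Add \eqref{segment} over the $K$ segments, and let $L(\eta^*)$ approach its infimum in each. The left side of the theorem is then at most
\begin{equation}\label{last}
\frac{3\kappa^2KM^2}{c_1}+\frac1{c_1}E\sum_{t=1}^TI_t\Delta_t.
\end{equation}

Condition on all the random draws of the procedure. The retained times are then non-random, so the retained pairs are independent copies of $(\w,y)$. By \eqref{monotone}, the retained epochs of each segment form an initial run. At a retained time, the working stream therefore consists exactly of the earlier retained observations. Along the retained times, the covariate maps are nested and are determined by the earlier retained pairs, and $g_t$ is the predictor \eqref{predictor}. So Theorem \ref{main} applies to the retained stream, whose length is at most $T$.

It remains to count its covariates. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, we have $m_{e+1}\ge\{1+1/(4\kappa)\}m_e$. As $m_1\ge2$, a segment with $J\ge2$ epochs satisfies
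\[
T\ge m_{J-1}\ge\{1+1/(4\kappa)\}^{J-1}.
\]
Thus $J-1\le5\kappa\log T$. The segment adds $2(J-1)$ artificial covariates, so the total number of covariates is at most $p+10\kappa K\log T$. Theorem \ref{main} now gives
\[
E\sum_{t=1}^TI_t\Delta_t\le2M^2\Lambda(p+10\kappa K\log T,\,T).
\]
Substituting this into \eqref{last} proves the theorem. $\Box$

\end{document}
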